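# The Minimax Gradient Error of Variance-Reduced Langevin Dynamics in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Langevin samplers such as SAGA-LD and SVRG-LD estimate a sum of $N$ gradients from about $n$ gradient evaluations per step. Their guarantees depend on the mean squared error of this estimate. In units of $N^2L^2hd/n$, where $h$ is the step size, $d$ the dimension and $L$ the mean-square smoothness, the original analysis bounds the diffusive part of this error by order $(N/n)^2$, and later analyses by order $N/n$. We show that the minimax error is
$$(1+o(1))\,\pi^{-2}\log^2(N/n).$$
This holds when $N/n$ and the number of passes through the data grow, $h=o(n/(N^2L))$, and $d$ is at least the number of steps, for a smooth prior and a mild condition on the starting point. The lower bound covers every adaptive estimator, biased or not, and holds on well-conditioned Gaussian posteriors. The matching estimator needs no convexity and no condition on $d$, but it draws the Langevin noise in advance. Without drawing ahead, we attain the same constant for Gaussian likelihoods and the same order in general.

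## 1 Introduction

Langevin dynamics needs the gradient of the log posterior at every step, and on a large dataset this is its main cost. Stochastic gradient Langevin dynamics [20] substitutes a minibatch estimate. Dubey et al. [9] made this estimate more accurate by reusing gradients from earlier iterates. Their bounds for SAGA-LD and SVRG-LD rest on one quantity: the squared error of the gradient estimate, averaged along the chain. We ask how small this quantity can be made.

Let $m=N/n$ be the number of steps in one pass through the data. The bound of [9] carries a factor $m^2$. The analysis of SAGA-LD in [5] reduces this to $m$ under strong convexity, and [14] obtains $m$ for both SVRG-LD and the recursive SARAH-LD under a log-Sobolev inequality. The authors of [14] identify the injected noise as an obstacle that recursion does not remove. Underdamped variants are analyzed in [16].

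Existing lower bounds concern other quantities. The cost of producing a sample from noisy gradients is studied in [4, 7, 17], and the cost of approximating an underdamped diffusion with a finite-sum potential in [13]. To our knowledge, no published result determines the optimal gradient error along a Langevin chain.

Our starting point comes from differential privacy. Over short times a Langevin path is a running sum of Gaussian vectors, and releasing running sums is the problem of continual counting [3, 10]. The best matrix mechanisms for that problem have error $\pi^{-2}\log^2$ of the stream length. This follows from a square-root factorization [11, 12] and a singular value bound [12, 15], and we borrow both. Trees of differences have also been used in optimization [1, 22] and in dynamic trace estimation [21].

These tools leave two difficulties. A gradient estimator need not be linear: it chooses its queries adaptively, and its errors steer the path that it has to follow. In addition, a matrix factorization evaluates gradients at linear combinations of increments, which is justified only when the gradients are affine.

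**Main Contributions:** We prove a lower bound with constant $\pi^{-2}$ for all estimators in high dimension (Theorem 1). We construct an estimator, STAR-LD, that attains this constant at small step sizes on smooth, possibly nonconvex models (Theorem 2). In this regime, therefore, the factor $m^2$ of [9] can be improved to $(\log m/\pi)^2$ and no further, and Gaussian models are asymptotically the hardest. Theorem 3 treats estimators that do not look at future noise.

## 2 Preliminaries

Write the posterior on $\mathbb R^d$ as proportional to $e^{-U}$, with $U=f_0+F$ and $F=\sum_{i=1}^Nf_i$. Here $f_0$ is the negative log prior and $f_i$ is the negative log likelihood of the $i$th observation. We consider chains
$$\theta_{t+1}=\theta_t-\frac h2g_t+\sqrt h\,\xi_t,\qquad g_t=\nabla f_0(\theta_t)+G_t,\qquad t=0,\dots,T-1,\tag{1}$$
where $\theta_0$ is fixed, the $\xi_t\sim N(0,I)$ are independent, and $G_t$ estimates $\nabla F(\theta_t)$.

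A *scheme* is any randomized rule for computing the $G_t$. It knows $f_0$, $\theta_0$ and the initial gradients $\nabla f_i(\theta_0)$. It learns more through adaptive queries $(i,x)\mapsto\nabla f_i(x)$, at arbitrary points $x$. It has *budget* $n\ge1$ if it never makes more than $nT$ queries in total. Memory and arithmetic are unrestricted.

A sampler generates its own noise, so we let a scheme inspect all the $\xi_t$ in advance. We call it *causal* if $G_t$ is computed without using $\xi_t,\xi_{t+1},\dots$. SAGA-LD, SVRG-LD and SARAH-LD are causal.

Our object of study is
$$V=\frac1T\sum_{t=0}^{T-1}\mathbb E|e_t|^2,\qquad e_t=G_t-\nabla F(\theta_t).\tag{2}$$
Throughout, logarithms are natural and
$$m=\frac Nn,\qquad V_0=\frac{N^2L^2hd}{n}.$$

To see where $V$ enters, recall the argument of [9], which builds on [6]. For unbiased estimates, and under regularity conditions, the mean squared error of an ergodic average is at most a constant times $V/T+1/(Th)+h^2$. With gradients bounded by $\sigma$, Theorem 2 of [9] replaces $V$ by
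$$\frac{N^2}{n}\min\{\sigma^2,\ m^2(L^2h^2\sigma^2+hd)\}.\tag{3}$$
The second entry of the minimum expresses the gain from variance reduction, and it is the entry that we study.

For causal schemes $V$ also has an exact meaning. Fix the scheme's private randomness, such as its minibatch sequence. A step of (1) and a full-gradient step are then Gaussian with covariance $hI$, and their means differ by $he_t/2$. By the chain rule, the relative entropy of the scheme's path law with respect to the full-gradient path law equals $hTV/8$, on average over the private randomness.

## 3 Gradient Estimators for Langevin Dynamics

SVRG-LD estimates one long gradient difference, and SARAH-LD adds up many short ones. Along a random walk, both choices cost a factor $m$. The two estimators below divide their effort evenly among the time scales in between. The first is simple, but requires Gaussian likelihoods. The second applies to general smooth models.

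### 3.1 SQRT-LD

Suppose each $f_i$ is quadratic. Let $c_k=4^{-k}\binom{2k}k$ be the coefficients of $(1-x)^{-1/2}$. Convolving twice with $(c_k)$ produces running sums, so we can apply one convolution before subsampling and one after. This is the factorization of [11, 12].

**Algorithm 1: SQRT-LD**, with epoch length $\tau$. At step $t$, with $s=\tau\lfloor t/\tau\rfloor$:

1. If $t=s$, set $G_t=\nabla F(\theta_t)$ and go to line 5.
2. Set $z_t=\sum_{u=s+1}^tc_{t-u}(\theta_u-\theta_{u-1})$.
3. Draw $n$ independent uniform indices $i$, and set $Y_t=\frac Nn\sum_i(\nabla f_i(\theta_0+z_t)-\nabla f_i(\theta_0))$.
4. Set $G_t=G_s+\sum_{u=s+1}^tc_{t-u}Y_u$.
5. Update $\theta_{t+1}$ by (1).

### 3.2 STAR-LD

For general models we compare gradients at pairs of points on a forecast of the path. We then recover the gradients from these differences by inverting a graph Laplacian, as in estimation from relative measurements [2].

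**Blocks.** Fix a large integer $B$. Put $\tau_0=\lceil B\log m/n\rceil$ and $\tau_j=\tau_0B^j$, and let $J$ be the least integer with $\tau_J\ge Bm$. A *block of level $j$* is a time interval $[k\tau_j,(k+1)\tau_j)$. Blocks of level $J$ are epochs, and blocks of level $0$ are leaves. Each non-leaf block $I$ has children $I_0,\dots,I_{B-1}$.

If $I$ starts at time $s$, its *forecast* and its *target* are
$$x_t^I=\theta_s+\sqrt h\sum_{u=s}^{t-1}\xi_u\quad(t\in I),\qquad \mu(I)=\frac1{|I|}\sum_{t\in I}\nabla F(x^I_t).$$

**Edges.** Fold the integers onto $\{0,\dots,B-1\}$ by setting $[a]=\min\{a',2B-1-a'\}$, where $a'=a\bmod 2B$. Let $b_{a,r}\in\mathbb R^B$ be the $[a]$th coordinate vector minus the $[a+r]$th. With $H_B=\sum_{r=1}^B1/r$, take
$$a\text{ uniform on }\{0,\dots,2B-1\},\qquad \mathbb P(r=k)=\frac1{kH_B}\quad(1\le k\le B),\tag{4}$$
independently. Put $Q=\mathbb E[b_{a,r}b_{a,r}^\top/r]$, and write $Q^+$ for its pseudoinverse.

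**Stars.** An isolated difference costs two queries, so we let $R=\lceil\sqrt{H_B}\rceil$ differences share an endpoint. Draw a uniform index $i$, and draw $a,r_1,\dots,r_R$ independently from (4). Then draw independent uniform times $u\in I_{[a]}$ and $u_l\in I_{[a+r_l]}$. The resulting *star* is the $B\times d$ matrix
$$Z=\frac1R\sum_{l=1}^R\frac N{r_l}\,Q^+b_{a,r_l}\big(\nabla f_i(x^I_u)-\nabla f_i(x^I_{u_l})\big)^\top.\tag{5}$$
It costs $R+1$ queries. The sample sizes that we use are
$$q_j=\Big\lfloor\frac{(1-6/B)\,n\tau_j}{J(R+1)}\Big\rfloor,\qquad p_j=\Big\lceil\frac{n\tau_j}{BJ}\Big\rceil.$$

**Algorithm 2: STAR-LD.** For each epoch $I$, draw its noise and set $\hat\mu(I)=\sum_{i=1}^N\nabla f_i(x^I_{u_i})$, with independent uniform $u_i\in I$. Then call Process$(I)$, which acts on a block of level $j$ as follows.

1. If $j=0$, run (1) through $I$ with $G_t=\hat\mu(I)$, and return.
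2. Let $\bar Z$ be the average of $q_j$ independent stars on $I$, with rows $\bar Z_a$.
3. For $a=0,\dots,B-1$:
   - Let $D_a$ be the average of $N(\nabla f_i(x_u^{I_a})-\nabla f_i(x_u^I))$ over $p_{j-1}$ independent uniform pairs $(i,u)$ with $u\in I_a$.
   - Set $\hat\mu(I_a)=\hat\mu(I)+\bar Z_a+D_a$, and call Process$(I_a)$.

The correction $D_a$ accounts for the drift that the parent's forecast ignored. The *frozen* variant uses the forecasts $x^I_t=\theta_s$ instead. It is causal, and it reduces to a tree estimator of the kind used in [1, 21].

## 4 Analysis

We call a model *admissible* if it satisfies the following two assumptions.

**[A1]** The gradient $\nabla f_0$ is $NL$-Lipschitz, and $\frac1N\sum_{i=1}^N|\nabla f_i(x)-\nabla f_i(y)|^2\le L^2|x-y|^2$ for all $x,y$.

**[A2]** The starting point satisfies $U(\theta_0)-\inf U\le dT/m$.

The condition on the likelihoods holds if each $\nabla f_i$ is $L$-Lipschitz, as in [9]. When $U$ is bounded below, [A2] holds from any starting point once the number of passes $T/m$ is large enough. Like [5, 14], we do not assume bounded gradients, since that would exclude Gaussian models. The following results are proved in the appendix.

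**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $T\ge m$, and suppose that*
$$M:=\min\Big\{m,\frac1{hNL}\Big\}\cdot\min\Big\{1,\frac dT\Big\}\ \ge\ C.$$
*For every scheme with budget $n$, there is an admissible quadratic model on which*
$$V\ge\Big(1-\frac C{\sqrt{\log M}}\Big)\,V_0\,\frac{\log^2M}{\pi^2}.$$
*Its posterior is Gaussian with condition number at most $3$, and $\theta_0$ is the mode. If $d\ge\log N$, each $\nabla f_i$ can also be taken $5L$-Lipschitz.*

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there are $B$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Suppose that*
$$m\ge C_\varepsilon,\qquad T\ge C_\varepsilon m,\qquad hNLm\le1/C_\varepsilon.\tag{6}$$
*Then STAR-LD has budget $n$, and on every admissible model, in every dimension,*
$$V\le(1+\varepsilon)\,V_0\,\frac{\log^2m}{\pi^2}.$$

For causal schemes we have the following.

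**Theorem 3.** *Assume (6), with $C_\varepsilon$ sufficiently large.*

*(i) For integer $n$, SQRT-LD with $\tau=\lceil m/\varepsilon\rceil$ has budget $(1+\varepsilon)n$. It satisfies $V\le(1+\varepsilon)V_0\log^2m/\pi^2$ on every admissible model with quadratic $f_1,\dots,f_N$.*

*(ii) The frozen variant of STAR-LD has budget $n$. It satisfies $V\le C_\varepsilon V_0\log^2m$ on every admissible model.*

Theorems 1 and 2 together determine the minimax error.

**Corollary 1.** *If $m\to\infty$, $T/m\to\infty$, $hNLm\to0$ and $d\ge T$, then*
$$\inf_{\text{budget }n}\ \sup_{\text{admissible}}V=(1+o(1))\,\frac{N^2L^2hd}{\pi^2n}\,\log^2\frac Nn.$$

The step size in (6) has the same order as the one in the main SAGA-LD theorem of [5]. The condition $d\ge T$ is needed only for the constant. If $d$ exceeds the number of passes by a factor $m^a$, with $0<a\le1$ fixed, then $M\ge m^a$ and the order is still $V_0\log^2m$. Some such condition is necessary for quadratic models, because $Nd$ queries reveal them entirely.

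To compare with earlier work, consider the budget at which $V$ falls to $N^2L^2hd$. This is the standard bound on the squared change of $\nabla F$ across one noise increment, and hence the scale of the discretization error. An error of order $V_0m$ requires $n$ of order $\sqrt N$, the batch size used in [14]. In the regime of Corollary 1, the exact threshold is $n=(1+o(1))(\log N/\pi)^2$.

## 5 Discussion and Future Work

We determined the optimal gradient error along a high-dimensional Langevin chain with small steps, including its leading constant. By Section 2, Theorem 1 also limits how closely any causal scheme, given its private randomness, can reproduce the full-gradient path law.

Our results concern $V$, and they do not give the minimax error for posterior expectations. In particular, the errors of our estimators are correlated in time, so the ergodic-average bound of [6, 9] does not apply to them directly. We count only gradient evaluations, and we have not tested the estimators empirically.

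Two questions remain open. One is whether causal schemes attain $\pi^{-2}$ beyond quadratic likelihoods. The other is the minimax error for long runs in fixed dimension.

# Appendix

We prove the three theorems in order, and collect auxiliary lemmas in Appendix D. The letters $c,C$ denote absolute constants, and $C_B$ denotes a constant that depends only on $B$. Their values may change from line to line.

## A Proof of Theorem 1

Write $M_0=\min\{m,1/(hNL)\}$, $\Lambda=\log M$ and $\epsilon=\Lambda^{-1/2}$. We have $N\ge M$ and $\min\{T,d\}=TM/M_0\ge M$. We take $M$ sufficiently large throughout.

### A.1 A random model

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. Let $W_0,\dots,W_N$ be independent standard Gaussian elements of $\mathbb S$. Put $X_i=\sqrt{2/(d+1)}\,W_i$, so that $\mathbb EX_i^2=I$. Define
$$\rho=\frac n{\epsilon^2},\qquad \ell=\frac L{1+6\epsilon},\qquad A_i=\ell\Big(X_i+\frac{X_0}{\sqrt\rho}\Big),\qquad A=\sum_{i=1}^NA_i.$$
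The model is $f_i(\theta)=\frac12\theta^\top A_i\theta$ and $f_0(\theta)=\frac12NL|\theta|^2$, with $\theta_0=0$. The initial gradients vanish, so they carry no information.

Let $\mathcal A$ be the event that
$$\|X_0\|\le5,\qquad\Big\|\sum_{i=1}^NX_i\Big\|\le5\sqrt N,\qquad\Big\|\frac1N\sum_{i=1}^NX_i^2\Big\|\le1+\epsilon.$$
If $d\ge\log N$, we also require $\max_i\|X_i\|\le5$, which gives $\|A_i\|\le5L$. By Lemma 5, $\mathbb P(\mathcal A^c)\le Ce^{-d}\le\epsilon^3$.

On $\mathcal A$ we have
$$\Big(\frac1N\sum_i|A_ix|^2\Big)^{1/2}\le\ell\big(\sqrt{1+\epsilon}+5\epsilon\big)|x|\le L|x|,\qquad\|A\|\le5\ell(\sqrt N+N\epsilon)\le\frac{NL}2.$$
Thus the model is admissible, and the posterior precision $H=NL\,I+A$ has spectrum in $[NL/2,3NL/2]$.

We may assume that $V\le V_0\Lambda^2$ on every model in $\mathcal A$, since otherwise we are done. As $hNL\le1/M$, this gives $V\le NLd$ on $\mathcal A$.

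### A.2 What the queries reveal

Let $\mathcal T$ consist of the scheme's private randomness, all the noise $\xi_t$, and all the answers to queries. It determines every $\theta_t$, $G_t$ and $g_t$. Let $\Pi_i$ be the orthogonal projection onto the span of the points at which $f_i$ was queried. Put
$$\Pi=\sum_{i=1}^N\Pi_i,\qquad K=\Big(\rho+\frac{nT}d\Big)I+\Pi,\qquad\hat A=\mathbb E[A\mid\mathcal T].$$
The budget gives $\operatorname{tr}\Pi\le nT$.

**Lemma 1.** *For every $\mathcal T$-measurable $w\in\mathbb R^d$,*
$$\mathbb E\big[|(A-\hat A)w|^2\mid\mathcal T\big]\ge\ell^2(N+\rho)^2\Big(\frac d{d+1}\,w^\top K^{-1}w-\frac{|w|^2}N\Big).$$
*Moreover, $A$ is Gaussian given $\mathcal T$.*

*Proof.* Fix the private randomness and the noise. Each query is then a linear measurement of the $W_i$, chosen as a function of earlier answers. By induction on the queries, the posterior is the Gaussian law obtained by treating the realized measurements as fixed. (This conditioning principle is standard for matrix-vector queries; see [18].)

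Put $S=W_0/\sqrt\rho$, and define orthogonal projections on $\mathbb S$ by
$$\mathcal R_iX=X-(I-\Pi_i)X(I-\Pi_i).$$
The queries to $f_i$ reveal exactly $\mathcal R_i(S+W_i)$. With $\mathcal R=\sum_i\mathcal R_i$, the posterior covariance of $S$ is therefore $(\rho+\mathcal R)^{-1}$.

Up to a known term, $\sum_i(S+W_i)$ equals $(N-\mathcal R)S+\sum_i(1-\mathcal R_i)W_i$. The last sum is independent of $S$ under the posterior, and has covariance $N-\mathcal R$. So the posterior covariance of $\sum_i(S+W_i)$ is
$$(N-\mathcal R)^2(\rho+\mathcal R)^{-1}+(N-\mathcal R)=(N+\rho)^2(\rho+\mathcal R)^{-1}-(N+\rho).\tag{7}$$

Next,
$$\langle X,\mathcal R_iX\rangle=2\|\Pi_iX\|_F^2-\|\Pi_iX\Pi_i\|_F^2\le\langle X,\Pi_iX+X\Pi_i\rangle.$$
Hence $\mathcal R\preceq\mathcal J$, where $\mathcal JX=\Pi X+X\Pi$, and so $(\rho+\mathcal R)^{-1}\succeq(\rho+\mathcal J)^{-1}$.

Work in an eigenbasis of $\Pi$, with eigenvalues $\sigma_a$. A centered Gaussian $X\in\mathbb S$ with covariance $(\rho+\mathcal J)^{-1}$ has independent entries up to symmetry, and $\operatorname{Var}X_{ab}\ge1/(2(\rho+\sigma_a+\sigma_b))$. Jensen's inequality in $a$ gives
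$$\mathbb E|Xw|^2\ge\sum_{a,b}\frac{w_b^2}{2(\rho+\sigma_a+\sigma_b)}\ge\frac d2\,w^\top K^{-1}w.$$
For identity covariance, the same expectation equals $(d+1)|w|^2/2$. The expectation is linear and monotone in the covariance. Substituting (7) and multiplying by $2\ell^2/(d+1)$ proves the lemma. $\square$

### A.3 The scheme cannot steer the path

Let $\Theta,\mathbf G,\mathbf g,\mathbf e$ be the $d\times T$ matrices with columns $\theta_t,G_t,g_t,e_t$. Let $\Theta^\circ$ be the full-gradient chain driven by the same noise. For every realization,
$$\theta_t-\theta_t^\circ=-\frac h2\sum_{u<t}\Big(I-\frac h2H\Big)^{t-1-u}e_u.$$
On $\mathcal A$, each eigenvalue $\alpha$ of $hH/2$ lies in $(0,1]$, and $\sum_{k\ge0}\alpha(1-\alpha)^k=1$. Young's convolution inequality in each eigendirection gives $\|H(\Theta-\Theta^\circ)\|_F\le\|\mathbf e\|_F$.

Since $\sum_{k\ge0}(1-\alpha)^{2k}\le1/\alpha$, we also have $\mathbb E|H\theta_t^\circ|^2\le2\operatorname{tr}H\le3NLd$ on each model in $\mathcal A$. As $\mathbf g=H\Theta+\mathbf e$, it follows that
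$$\mathbb E\big[\|\mathbf g\|_F^2\,1_{\mathcal A}\big]\le T(6NLd+8NLd)\le\frac{16Td}{hM_0}.\tag{8}$$
This argument does not use causality.

### A.4 Decomposition into frequencies

Let $D$ be the $T\times(T-1)$ matrix for which $\Theta D$ has columns $\theta_{t+1}-\theta_t$. The matrix $D^\top D$ is tridiagonal with entries $-1,2,-1$. Hence there are orthonormal families $(u_j)$ and $(y_j)$ with
$$Dy_j=\delta_ju_j,\qquad\delta_j=2\sin\frac{\pi j}{2T}\le\frac1{a_j},\qquad a_j:=\frac T{\pi j}.$$
By (1),
$$w_j:=\delta_j\Theta u_j=\sqrt h\,z_j-r_j,\qquad z_j=\sum_{t\le T-2}y_j(t)\xi_t,\qquad r_j=\frac h2\sum_{t\le T-2}y_j(t)g_t.$$
The $z_j$ are independent standard Gaussian vectors.

From now on, sums over $j$ run over $k_0<j\le k_1$, where
$$k_0=\lceil T/M_0\rceil,\qquad k_1=\lfloor\epsilon^3\min\{T,d\}\rfloor.$$
Since $(k_1+1)/(k_0+1)\ge\epsilon^3M/3$, we have
$$\sum_ja_j\ge(1-\epsilon)\frac{T\Lambda}\pi,\qquad\sum_ja_j^2\le TM_0,\qquad\max_ja_j\le M_0.\tag{9}$$
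Bessel's inequality, applied to $\mathbf e=\mathbf G-A\Theta$, gives
$$\|\mathbf e\|_F^2\ge\sum_ja_j^2\,|Aw_j-\delta_j\mathbf Gu_j|^2.\tag{10}$$

Let $\mathcal G$ be the $\mathcal T$-measurable event on which the following three statements hold.

1. The matrix with columns $z_j$ has all its singular values in $[(1-2\epsilon)\sqrt d,(1+2\epsilon)\sqrt d]$.
2. $\sum_j|r_j|^2\le4Thd/(\epsilon M_0)$.
3. $\mathbb P(\mathcal A^c\mid\mathcal T)\le\epsilon^2$.

The first fails with probability at most $2e^{-\epsilon^2d/2}$, by Lemma 5. The second fails with probability at most $\epsilon+\epsilon^3$, by (8), Markov's inequality and the bound $\sum_j|r_j|^2\le h^2\|\mathbf g\|_F^2/4$. The third fails with probability at most $\epsilon$, again by Markov's inequality. Thus $\mathbb P(\mathcal G)\ge1-4\epsilon$.

On $\mathcal G$, (9) and Cauchy–Schwarz give
$$\sum_ja_j\langle w_j,z_j\rangle\ge\sqrt h\,d\Big((1-2\epsilon)^2\sum_ja_j-\frac{4T}{\sqrt\epsilon}\Big)\ge(1-C\epsilon)\sqrt h\,d\,\frac{T\Lambda}\pi.$$
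The bound on the largest singular value gives
$$\sum_jz_j^\top Kz_j\le(1+2\epsilon)^2d\Big(\operatorname{tr}\Pi+k_1\rho+\frac{k_1nT}d\Big)\le(1+C\epsilon)\,dnT.$$
This holds however $\Pi$ depends on the $z_j$. A second use of Cauchy–Schwarz yields
$$\sum_ja_j^2\,w_j^\top K^{-1}w_j\ge\frac{\big(\sum_ja_j\langle w_j,z_j\rangle\big)^2}{\sum_jz_j^\top Kz_j}\ge(1-C\epsilon)\frac{hdT\Lambda^2}{\pi^2n}.$$

The negative term in Lemma 1 is of lower order. Indeed, $M_0\le N/n$, so
$$\frac1N\sum_ja_j^2|w_j|^2\le\frac1N\Big(8hdTM_0+\frac{8hdTM_0}\epsilon\Big)\le16\epsilon^3\,\frac{hdT\Lambda^2}n.$$

Given $\mathcal T$, the vector $\zeta=(a_j(A-\hat A)w_j)_j$ is centered Gaussian. By Lemma 1 and the last two displays, on $\mathcal G$,
$$\mathbb E[|\zeta|^2\mid\mathcal T]\ge(1-C\epsilon)\,TV_0\Lambda^2/\pi^2.$$
The right side of (10) is the squared distance from $\zeta$ to a $\mathcal T$-measurable vector. Applying Lemma 4 conditionally on $\mathcal T$, and integrating over $\mathcal G$, we obtain
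$$\mathbb E\big[\|\mathbf e\|_F^2\,1_{\mathcal A}\big]\ge(1-C\epsilon)\,TV_0\Lambda^2/\pi^2.$$
Some model in $\mathcal A$ therefore satisfies the claimed bound. $\square$

## B Proof of Theorem 2

### B.1 A single star

**Lemma 2.** *Let $I$ be a block of level $j\ge1$. Let $Y$ be the $B\times d$ matrix whose row $Y_a$ is the average of $\nabla F(x_t^I)$ over $t\in I_a$. Given the forecast, row $a$ of a star $Z$ has mean $Y_a-\mu(I)$. Averaging over the noise as well,*
$$\mathbb E\|Z\|_F^2\le\Big(\frac1R+\frac C{H_B}\Big)N^2L^2\,\tau_{j-1}hd\;\frac{B^2H_B(H_B+C)}{\pi^2}.$$

*Proof.* We first diagonalize $Q$. For $1\le k<B$, put
$$\omega_k=\frac{\pi k}B,\qquad\psi_k(a)=\sqrt{2/B}\,\cos\big(\omega_k(a+\tfrac12)\big).$$
These vectors form an orthonormal basis of the orthogonal complement of the constants in $\mathbb R^B$. The formula for $\psi_k$ is invariant under folding, so
$$\langle\psi_k,b_{a,r}\rangle=2\sqrt{2/B}\,\sin\Big(\omega_k\big(a+\tfrac{r+1}2\big)\Big)\sin\frac{\omega_kr}2.\tag{11}$$
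As $a$ runs over a period, the first sine factors are orthogonal for distinct $k$ and have mean square $1/2$. Hence $Q$ annihilates the constants, and $Q\psi_k=\lambda_k\psi_k$ with
$$\lambda_k=\frac1{BH_B}\sum_{r=1}^B\frac{2-2\cos\omega_kr}{r^2}.$$
The infinite series sums to $\pi\omega_k-\omega_k^2/2$, and its tail beyond $B$ is at most $4/B$. Therefore
$$\lambda_k\ge\frac{\pi^2k}{B^2H_B}\Big(1-\frac k{2B}-\frac4{\pi^2k}\Big).$$
The bracket is at least $1/11$, so its reciprocal is at most $1+C(k/B+1/k)$. It follows that
$$\lambda_k\ge\frac{c\,\omega_k}{BH_B},\qquad\operatorname{tr}Q^+\le\frac{B^2H_B(H_B+C)}{\pi^2}.\tag{12}$$

Write (5) as $Z=\frac1R\sum_lZ^{(l)}$. Given the forecast, each $Z^{(l)}$ has mean $Q^+QY$. Since $Q^+Q$ subtracts the average row, this proves the first claim.

Now condition on $a,r_1,\dots,r_R$. If $[a]=[a+r_l]$, then $Z^{(l)}=0$. Otherwise $u$ and $u_l$ lie in different children, and $\mathbb E|u-u_l|\le r_l\tau_{j-1}$ because folding does not increase distances. Forecast increments consist of noise alone, so [A1] gives
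$$\mathbb E|\nabla f_i(x_u^I)-\nabla f_i(x_{u_l}^I)|^2\le L^2r_l\tau_{j-1}hd.\tag{13}$$
Put $\kappa=N^2L^2\tau_{j-1}hd$. Then
$$\mathbb E\|Z^{(l)}\|_F^2\le\kappa\,\mathbb E\big[|Q^+b_{a,r}|^2/r\big]=\kappa\operatorname{tr}Q^+.$$

The Frobenius inner product of two rank-one matrices is the product of the inner products of their factors. For $l\ne l'$, (13) and Cauchy–Schwarz therefore give the first inequality below, and (11) gives the second:
$$\mathbb E\langle Z^{(l)},Z^{(l')}\rangle\le\kappa\,\mathbb E\frac{|\langle Q^+b_{a,r_l},Q^+b_{a,r_{l'}}\rangle|}{\sqrt{r_lr_{l'}}}\le\kappa\sum_k\frac2{B\lambda_k^2}\Big(\sum_{r=1}^B\frac{\min\{2,\omega_kr\}}{H_B\,r^{3/2}}\Big)^2.$$
Splitting the inner sum at $r=1/\omega_k$ bounds it by $C\sqrt{\omega_k}/H_B$. By (12), the cross term is then at most $C\kappa\operatorname{tr}Q^+/H_B$. Expanding $\|Z\|_F^2$ and using (12) once more completes the proof. $\square$

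### B.2 The budget

Take $B$ large, and then take $C_\varepsilon$ large in terms of $B$. Put $\Lambda=\log m$ and $\tau=\tau_J$. The definitions give
$$Bm\le\tau\le B^2m,\qquad1\le J\le\frac\Lambda{\log B}+2\le\Lambda,\qquad n\tau_0\ge BJ.$$
Since $R+1\le B$, it follows that
$$p_j\le\frac{2n\tau_j}{BJ}\quad(j\ge0),\qquad q_j\ge\Big(1-\frac7B\Big)\frac{n\tau_j}{J(R+1)}\quad(j\ge1).$$

In one epoch, the initial estimate costs $N\le n\tau/B$ queries, the stars cost at most $(1-6/B)n\tau$, and the corrections cost at most $4n\tau/B$. The total is at most $(1-1/B)n\tau$. By (6), rounding $T$ up to a multiple of $\tau$ multiplies it by at most $1+1/B$. So the scheme has budget $n$.

Rounding up preserves [A2] and loses at most a factor $1+1/B$ in the bound on $V$. We may therefore assume that $\tau$ divides $T$.

### B.3 The error

All gradients grow at most linearly, so all the second moments below are finite. Define
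$$\bar g=\frac1T\sum_t\mathbb E|g_t|^2,\qquad\Gamma=\frac{\tau h\bar g}d.\tag{14}$$
For a child $I_a$ of $I$,
$$\hat\mu(I_a)-\mu(I_a)=\big[\hat\mu(I)-\mu(I)\big]+\big[\bar Z_a-(Y_a-\mu(I))\big]+\big[D_a-(\mu(I_a)-Y_a)\big].$$
Iterating, we write the error at a leaf as an epoch error, plus $J$ star errors, plus $J$ correction errors. Each has mean zero given the noise and everything drawn before it. Their second moments therefore add. We bound each kind of error on average over $t$.

*Epochs.* The times $u_i$ are independent. If the epoch $I$ starts at $s$, its error has second moment at most
$$\sum_i\mathbb E|\nabla f_i(x_{u_i}^I)-\nabla f_i(x_s^I)|^2\le NL^2\tau hd\le B^2V_0.$$

*Stars.* Averaging over $t$ averages over the $B$ rows. So level $j$ contributes at most the bound of Lemma 2 divided by $Bq_j$, which is at most
$$\big(1+CH_B^{-1/2}\big)\,V_0\,JH_B^2/\pi^2.$$

*Corrections.* The forecast of a level-$j$ block differs from that of its parent $I$ by a constant vector. The squared norm of this vector is at most $\frac14h^2\tau_{j+1}\sum_{t\in I}|g_t|^2$. By [A1], all the corrections together contribute at most
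$$\sum_{j<J}\frac{N^2L^2h^2\tau_{j+1}^2\,\bar g}{4p_j}\le B^2JV_0\Gamma.$$

*Leaves.* It remains to compare $\mu(I)$ with $\nabla F(\theta_t)$ when $t$ lies in a leaf $I$. For $t,u\in I$,
$$\mathbb E|\theta_t-x_u^I|^2\le(\tau_0-1)\Big(2hd+\frac{h^2}2\sum_{t'\in I}\mathbb E|g_{t'}|^2\Big).$$
The map $\nabla F$ is $NL$-Lipschitz, and $\tau_0-1\le B\Lambda/n$. So the average of $\mathbb E|\mu(I)-\nabla F(\theta_t)|^2$ is at most $B\Lambda V_0(2+\Gamma)$.

We combine this last error with the others using $|x+y|^2\le(1+1/B)|x|^2+(1+B)|y|^2$. Note that $JH_B\le(\Lambda/\log B+2)(1+\log B)$. For $B$ large in terms of $\varepsilon$, and $m$ large in terms of $B$, we obtain
$$V\le\Big(1+\frac\varepsilon4\Big)V_0\frac{\Lambda^2}{\pi^2}+C_B\Lambda V_0(1+\Gamma).$$

STAR-LD never looks beyond the current epoch, and (6) gives $4NLh\tau\le1$. Lemma 3 therefore bounds the last term by $C_B\Lambda V_0+C_B(\Lambda/m)V$. For large $m$, the first of these is negligible against $V_0\Lambda^2$, and the second can be absorbed into the left side. This proves the theorem. $\square$

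## C Proof of Theorem 3

(i) The first full gradient is given, so SQRT-LD makes at most $nT+NT/\tau\le(1+\varepsilon)nT$ queries. As in Appendix B, we may round $T$ up to a multiple of $\tau$, at the cost of a factor that tends to $1$ as $C_\varepsilon$ grows. Define $\bar g$ and $\Gamma$ by (14).

From $c_k^2\le1/(\pi k)$ for $k\ge1$, we get
$$\gamma:=\sum_{k<\tau}c_k^2\le1+\frac{1+\log\tau}\pi,\qquad\sum_{k<\tau}c_k\le2\sqrt\tau.$$
Let $A=\nabla^2F$. In an epoch starting at $s$, we have $\sum_{u=s+1}^tc_{t-u}z_u=\theta_t-\theta_s$, and so
$$e_t=\sum_{u=s+1}^tc_{t-u}(Y_u-Az_u).$$
The vectors $Y_u-Az_u$ are martingale differences, with second moments at most $N^2L^2\,\mathbb E|z_u|^2/n$. Setting $z_s=0$ at the start of each epoch, we obtain
$$V\le\gamma\,\frac{N^2L^2}n\cdot\frac1T\sum_t\mathbb E|z_t|^2.$$

Split $z_t$ into its noise and drift parts. The noise part has second moment at most $\gamma hd$. By Young's convolution inequality, the drift part has average second moment at most $h^2\tau\bar g=\Gamma hd$. Hence
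$$V\le V_0\,\gamma\,\big(\sqrt\gamma+\sqrt\Gamma\big)^2\le\Big(1+\frac\varepsilon4\Big)V_0\gamma^2+\frac5\varepsilon\,\gamma V_0\Gamma.$$
Since $\gamma\le(1+o(1))\log m/\pi$, Lemma 3 finishes the proof as in Appendix B.

(ii) The budget is as in B.2. With frozen forecasts, the epoch estimate is exact and the stars vanish. The difference between the forecasts of a level-$j$ block and its parent now has average second moment at most $2\tau_{j+1}hd+h^2\tau_{j+1}^2\bar g/2$. The corrections thus contribute at most $2B^2J^2V_0+2B^2JV_0\Gamma$. The bound for leaves is unchanged, and Lemma 3 gives $V\le C_BV_0\log^2m$. $\square$

## D Other Lemmas

**Lemma 3.** *Consider an admissible model and a scheme with $V<\infty$. Let $\tau\ge m$ divide $T$, with $4NLh\tau\le1$. Suppose that $\theta_s$ is independent of $\xi_s,\dots,\xi_{s+\tau-1}$ whenever $\tau$ divides $s$. Then, with $\Gamma$ as in (14),*
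$$V_0\Gamma\le28\,\frac\tau m\,V_0+\frac V\tau.$$

*Proof.* Put $\beta=2NL$ and $\eta=h\tau$. Then $\nabla U$ is $\beta$-Lipschitz and $\beta\eta\le1/2$. Fix an epoch starting at $s$. Let $\bar g_s$ and $V_s$ be the averages of $\mathbb E|g_t|^2$ and $\mathbb E|e_t|^2$ over this epoch. For $s\le t\le s+\tau$,
$$\mathbb E|\theta_t-\theta_s|^2\le2\eta d+\eta^2\bar g_s/2.\tag{15}$$
Consequently, the epoch average of $\mathbb E|g_t-\nabla U(\theta_s)|^2$ is at most $2V_s+4\beta^2\eta d+\beta^2\eta^2\bar g_s$.

Apply the smoothness inequality for $U$ between $\theta_s$ and $\theta_{s+\tau}$. The inner product of the noise with $\nabla U(\theta_s)$ has mean zero, by independence. Using (15) and $2\langle x,g\rangle\ge|g|^2-|g-x|^2$, we find
$$\mathbb E\big[U(\theta_{s+\tau})-U(\theta_s)\big]\le\frac\eta4\Big(-(1-\beta\eta-\beta^2\eta^2)\bar g_s+2V_s+4\beta d(1+\beta\eta)\Big)\le\frac\eta4\Big(-\frac{\bar g_s}4+2V_s+6\beta d\Big).$$
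Summing over epochs and using [A2] gives $\bar g\le8V+24\beta d+16d/(hm)$. Thus $\Gamma\le8\eta V/d+28\tau/m$. Finally, $8\eta V_0/d=8N^2L^2h^2\tau/n\le1/\tau$. $\square$

**Lemma 4.** *Let $\zeta$ be a centered Gaussian vector, and let $\mathcal A$ be an event of probability $1-p>0$. For every fixed vector $x$,*
$$\mathbb E\big[|\zeta-x|^21_{\mathcal A}\big]\ge\Big(1-\sqrt{3p}-\frac p{1-p}\Big)\mathbb E|\zeta|^2.$$

*Proof.* The minimum over $x$ equals $\mathbb E[|\zeta|^21_{\mathcal A}]-|\mathbb E[\zeta1_{\mathcal A^c}]|^2/(1-p)$. By Cauchy–Schwarz and $\mathbb E|\zeta|^4\le3(\mathbb E|\zeta|^2)^2$, we have $\mathbb E[|\zeta|^21_{\mathcal A^c}]\le\sqrt{3p}\,\mathbb E|\zeta|^2$ and $|\mathbb E[\zeta1_{\mathcal A^c}]|^2\le p\,\mathbb E|\zeta|^2$. $\square$

**Lemma 5.** *Let the $X_i$ be as in A.1.*

*(a) $\mathbb P(\|X_1\|>5)\le2e^{-2d}$.*

*(b) For $k\le d$, the singular values of a $d\times k$ standard Gaussian matrix all lie within $\sqrt k+u$ of $\sqrt d$, with probability at least $1-2e^{-u^2/2}$.*

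*(c) For $0<u\le1$, $\ \mathbb P\big(\|\frac1N\sum_{i=1}^NX_i^2-I\|>u\big)\le2\cdot9^de^{-cNdu^2}$.*

*Proof.* Parts (a) and (b) are the standard Gaussian matrix bounds [8]. For (c), fix a unit vector $x$. Then $(d+1)|X_ix|^2$ is distributed as $2\chi_1^2+\chi_{d-1}^2$, with independent summands. By Bernstein's inequality, $\frac1N\sum_i|X_ix|^2$ differs from $1$ by more than $u/2$ with probability at most $2e^{-cNdu^2}$. The unit sphere has a $1/4$-net of size at most $9^d$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [19]. A union bound completes the proof. $\square$
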